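# Efficient Learning of Structured Predictors without Inference: A Few Flips Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor labels its input by maximizing a score, linear in a weight vector $w\in\mathbb R^d$, over a set $S\subseteq\{0,1\}^n$. Standard training algorithms solve this maximization repeatedly, although it is usually NP-hard. Sontag, Meshi, Jaakkola and Globerson (2010) proposed comparing each label only with its single-coordinate modifications. They proved consistency in the infinite-sample limit. Their result gives no polynomial sample bound, and it does not apply to matchings or tours, where no single coordinate can be changed.

We determine when learning without inference takes polynomial time on noiselessly labeled, Gaussian-smoothed inputs. Let $R$ be the width of the model divided by the scale of the smoothing. For unconstrained outputs of bounded degree, $e^{O(1+R^2)}d/\epsilon$ examples suffice, with no dependence on $n$. For interactions of arbitrary degree, and for output spaces that include permutations, tours and three-dimensional matchings, multi-coordinate flips give $\mathrm{poly}(n)\,e^{O(R^2)}d/\epsilon$. Learning is therefore polynomial up to $R=O(\sqrt{\log n})$, although inference is already NP-hard at constant $R$. The threshold is tight: for $R=\omega(\sqrt{\log n})$, no polynomial-time algorithm finds accurate weights unless $\mathsf{NP}=\mathsf{RP}$.

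## 1 Introduction

Many prediction tasks ask for a combinatorial object, such as a segmentation of an image, a correspondence between two graphs, or a delivery route. In *structured prediction*, the answer to an input $x$ is modeled as
$$y_w(x)=\arg\max_{y\in S}\ \langle w,\Phi(x,y)\rangle ,$$
and $w$ is learned from solved instances. The same task is studied as inverse combinatorial optimization. The structured perceptron [Col02], the structured SVM [TJHA05] and online inverse optimization [BPS17] all compute this maximum, a step called *inference*, inside their training loops. Inference is NP-hard for most models with interactions, and replacing it by an approximation can make training fail [KP07].

Sontag, Meshi, Jaakkola and Globerson [SMJG10] showed that training is itself intractable in the worst case, and argued that rich data should remove the difficulty. Their *pseudo-max* method requires only that each observed label beat the labels obtained from it by changing one coordinate. They proved that these constraints identify the predictor in the infinite-sample limit, when the input distribution has enough support.

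This leaves open whether the method is efficient. A constraint is informative only when it is nearly tight, and the runner-up to an optimal solution may differ from it in many coordinates. Exponential computation might simply have been exchanged for exponentially much data. Moreover, when $S$ consists of permutations or tours, there are no single-coordinate constraints at all. We therefore ask:

> *When can a structured predictor with NP-hard inference be learned in polynomial time, with no inference oracle?*

We answer this question for smoothed inputs, with upper and lower bounds that meet.

### 1.1 Our Results

Our starting point is an idea of Chauhan and Panageas [CP26], who learn product distributions truncated to a set $S$. They avoid global computation over $S$ by pairing a sample with a feasible point a few flips away. When the flip isolates exactly two configurations, the choice between them is a logistic experiment that reveals one linear form of the parameters.

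We apply this idea to maximizers instead of samples. The experiment now yields an inequality, which pins down its linear form only if the two configurations are nearly tied. The analysis of [CP26] assumes that informative flips are frequent and well spread. Our main work is to prove the corresponding statement for near ties.

Suppose the labels are $y=y_{w^*}(x)$. Write $\mathrm{err}(w)$ for the probability that $w$ fails to predict the entire label.

**Definition 1.1 (Local Violation Rate).** Let $\mathrm{viol}_k(w)$ be the probability that some $z\in S\setminus\{y\}$ within Hamming distance $k$ of the label $y$ has $\langle w,\Phi(x,z)\rangle\ge\langle w,\Phi(x,y)\rangle$.

For constant $k$, a convex program makes $\mathrm{viol}_k$ small. Our upper bounds come from comparison inequalities $\mathrm{err}(w)\le K\cdot\mathrm{viol}_k(w)$ that hold for *every* $w$. The inputs are drawn from an arbitrary distribution and then perturbed by Gaussian noise. The parameter $R$ bounds the total weight of the terms that involve any one output variable, in units of that noise. We make no margin, identifiability or correlation-decay assumption.

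**Informal Theorem 1.** If $S=\{0,1\}^n$ and each variable interacts with boundedly many others, single flips achieve error $\epsilon$ with probability $1-\delta$ from
$$N=e^{O(1+R^2)}\cdot\frac{d+\log(1/\delta)}{\epsilon}$$
examples.

For constant $R$, this is the optimal rate even among computationally unbounded learners. The next result removes the degree bound and allows hard constraints.

**Informal Theorem 2.** Suppose $S$ is *flexible* in the sense of Section 4. Examples are unconstrained labelings, permutations, three-dimensional matchings, Hamiltonian cycles, and independent sets of bounded-degree graphs. For interactions of any fixed order, flips of constant size achieve error $\epsilon$ with probability $1-\delta$ from
$$N=\mathrm{poly}(n)\,e^{O(R^2)}\cdot\frac{d+\log(1/\delta)}{\epsilon}$$
examples, in time polynomial in $N$, $n$ and $d$.

Finally, no efficient method avoids the exponential dependence on $R^2$.

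**Informal Theorem 3.** Assume $\mathsf{NP}\ne\mathsf{RP}$. Inference on smoothed inputs is intractable for some constant $R$. For $R\ge C\sqrt{\log n}$, a polynomial-time learner needs $e^{\Omega(R^2)}$ examples to find accurate weights, although $O(d)$ examples suffice given unlimited time.

### 1.2 Related Work

The closest work is [SMJG10]. Our algorithm is essentially theirs, with the larger neighborhoods used in the decomposed learning of Samdani and Roth [SR12]. The latter paper gives structural conditions under which local and global training coincide. Our contribution is the analysis and the matching lower bound. We know of no earlier polynomial sample bound for these methods in models where inference remains NP-hard.

Other ways to avoid inference during training change the objective [Vem09] or compare the label with randomly proposed outputs [HJ16, GH18]. The guarantees for random proposals need assumptions on the proposal distribution.

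Our input model follows smoothed analysis [ST04], and our notion of width comes from the learning of Markov random fields [KM17]. Those learning algorithms rely on logistic conditional distributions, which maximizers do not have. We use the isolation lemma [MVV87, BV04] and the stable compression argument of [BHMZ20]. Compression was applied to linear multiclass predictors in [DS14]. For another problem where extra data provably replaces computation, see [DLS13].

## 2 Preliminaries

### 2.1 Notation

For $y\in\{0,1\}^n$ and $A\subseteq[n]$, put $y^A=\prod_{i\in A}y_i$. We write $y_J$ and $y_{-J}$ for the restrictions of $y$ to $J$ and to its complement, and $|y|$ for its Hamming weight. The *width* of a polynomial $\sum_Ac_Ay^A$ is $\max_i\sum_{A\ni i}|c_A|$. The standard Gaussian measure is $\nu$, and its one-dimensional density is $\varphi$. We do not track bit precision, and we count solving a convex quadratic program as polynomial time.

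### 2.2 Smoothed Structured Prediction

An input $x$ consists of a nonempty set $S\subseteq\{0,1\}^n$, given by a membership oracle, and feature vectors $x_A\in\mathbb R^d$ for $1\le|A|\le t$. The constant $t$ is the *order* of the model, and
$$\Phi(x,y)=\sum_A x_A\,y^A .$$

An example is generated in three steps.

1. A base input $\bar x$, including its set $S$, is drawn from an arbitrary distribution.
2. The input $x$ is formed by adding independent vectors $\xi_i\sim\mathcal N(0,\Sigma)$ to the unary features $\bar x_{\{i\}}$.
3. The label is $y=y_{w^*}(x)$.

The learner sees only $(x,y)$. The covariance $\Sigma$ is unknown and may be singular. We require $\sigma^2:=w^{*\top}\Sigma w^*>0$, which makes the label almost surely unique. The model has *relative width at most $R$* if the polynomial $\langle w^*,\Phi(\bar x,\cdot)\rangle$ almost surely has width at most $R\sigma$.

For example, a rank-one $\Sigma$ gives the problem of learning Ising couplings from ground states under observed Gaussian fields. Taking $t=1$ and $S$ the set of tours gives the inverse traveling salesman problem.

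The learner must output a weight vector. Ties count as mistakes, so $\mathrm{err}=\mathrm{viol}_n$.

### 2.3 The Learner

Given $N$ examples, where $N$ is a multiple of $2d$, let $\widehat w$ minimize $\|w\|_2^2$ subject to
$$\langle w,\Phi(x,y)-\Phi(x,z)\rangle\ge1 \tag{1}$$
for every example $(x,y)$ and every $z\in S\setminus\{y\}$ within distance $k$ of $y$. Listing the constraints takes at most $(n+1)^k$ membership queries per example. Almost surely, a large multiple of $w^*$ is feasible.

**Proposition 2.1.** With probability at least $1-\delta$,
$$\mathrm{viol}_k(\widehat w)\le \frac{2\,(d\log4+\log(1/\delta))}{N}.$$

*Proof.* We follow [BHMZ20]. By the KKT conditions and Carathéodory's theorem, $\widehat w$ is a nonnegative combination of at most $d$ normals of active constraints. It therefore solves every subprogram that retains those constraints.

Split the sample into $2d$ equal blocks. Then $\widehat w$ is the solution for some $d$ blocks, and it also satisfies the constraints of the other $N/2$ examples. For a fixed choice of $d$ blocks, the probability that their solution has violation rate above $\eta$ and satisfies those other constraints is at most $e^{-\eta N/2}$. There are at most $4^d$ choices. ∎

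### 2.4 Near Ties

Both comparison inequalities use the following reduction. Fix $w$, and rescale $w^*$ so that $\sigma=1$. Put
$$\alpha=w^\top\Sigma w^*,\qquad g_i=\langle w^*,\xi_i\rangle,\qquad \zeta_i=\langle w-\alpha w^*,\xi_i\rangle .$$
The vectors $g$ and $\zeta$ are jointly Gaussian and uncorrelated, hence independent. Condition on $\bar x$ and $\zeta$. The scores under $w^*$ and $w$ become, respectively,
$$F_g(y)=f(y)+\langle g,y\rangle\qquad\text{and}\qquad \alpha F_g(y)+q(y).$$
Here $g\sim\nu$, while $f=\langle w^*,\Phi(\bar x,\cdot)\rangle$ and $q=\langle w-\alpha w^*,\Phi(x,\cdot)\rangle$ are fixed polynomials of degree at most $t$. The width of $f$ is at most $R$. We have no bound on $q$.

Let $\mathrm{err}^\circ$ and $\mathrm{viol}_k^\circ$ denote the conditional probabilities. It suffices to compare these and then take expectations. For $\kappa\in\mathbb R$, define $[\kappa]=|\kappa|/\alpha$ if $\alpha>0$, and $[\kappa]=\infty$ if $\alpha\le0$.

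**Proposition 2.2.** For each $\kappa$ there is an interval $\Lambda(\kappa)\subseteq[-1,1]\setminus\{0\}$ of length $\min\{1,[\kappa]\}$ with the following property. Let $y',y''\in S$ be distinct and within distance $k$, with $q(y')-q(y'')=\kappa$. If the label is one of them and $F_g(y')-F_g(y'')\in\Lambda(\kappa)$, then $w$ has a local violation.

*Proof.* If the true gap is $\theta\ne0$, the gap under $w$ is $\alpha\theta+\kappa$. A violation occurs whenever $\theta(\alpha\theta+\kappa)\le0$. This holds when $0<|\theta|<\min\{1,[\kappa]\}$ and $\theta$ has the sign opposite to $\kappa$. For $\kappa=0$, either sign may be used. ∎

## 3 Unconstrained Outputs of Bounded Degree

We begin with the setting of [SMJG10], where every single flip is feasible. Let $U_i$ consist of $i$ and all variables that share with $i$ a set $A$ with $\bar x_A\neq0$.

**Theorem 3.1 (Learning from Single Flips).** Suppose that almost surely $S=\{0,1\}^n$ and $|U_i|\le\Delta$ for all $i$, and that the relative width is at most $R$. Then every $w\in\mathbb R^d$ satisfies
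$$\mathrm{err}(w)\le K\cdot\mathrm{viol}_1(w),\qquad K=3\Delta^2\varphi(R+1)^{-\Delta}.$$
Consequently, program (1) with $k=1$ has error at most $\epsilon$ with probability at least $1-\delta$ once $N\ge2K(d\log4+\log(1/\delta))/\epsilon$.

*Remark:* The case $n=1$, $\bar x=0$, $\Sigma=I$ is the learning of a homogeneous halfspace under a spherically symmetric distribution. This already requires $\Omega((d+\log(1/\delta))/\epsilon)$ examples [Lon95].

The proof, in Appendix A, compares both probabilities with the total sensitivity of $q$ to single flips. To produce a violation at $i$, we let large fields fix the neighbors of $i$, as in the consistency argument of [SMJG10], and place $g_i$ near a tie. To bound the error, we translate $g$ in the direction of its own maximizer until $q$ can no longer change the winner.

## 4 Learning Beyond Single Flips

Fixing every neighbor of a variable costs a factor exponential in the degree. Under hard constraints, it also fixes the variable itself. We handle both difficulties with flips whose feasibility can be certified locally.

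**Definition 4.1 (Flips).** A *$k$-flip* of $S$ is a triple $(J,a,b)$, with $|J|\le k$ and distinct $a,b\in\{0,1\}^J$, such that
$$(a,z)\in S\iff(b,z)\in S\qquad\text{for all }z\in\{0,1\}^{[n]\setminus J}.$$
It *links* these two points whenever they lie in $S$. The flip is *exposed* if some $\ell\in\mathbb R^J$ with $\|\ell\|_1\le k$ satisfies
$$\langle\ell,a\rangle=\langle\ell,b\rangle\ge\langle\ell,y_J\rangle+1\qquad\text{for all }y\in S\text{ with }y_J\notin\{a,b\}.$$

Exposed flips take the role of the minimal flips of [CP26]: a strong field in direction $\ell$ leaves exactly two patterns in competition on $J$. For permutation matrices, $J$ is a $2\times2$ submatrix, $a$ and $b$ are its two diagonals, and $\ell$ is the all-ones vector.

The first assumption ensures that exposed flips detect every nonconstant function on $S$.

**Assumption 4.1 (Connectivity).** Any two points of $S$ are joined by a path of at most $n^k$ exposed $k$-flips.

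The second ensures that a low-degree polynomial which is large somewhere on $S$ is detectable near every point.

**Assumption 4.2 (Interpolation).** For all $y,y^*\in S$ there is a map $\Gamma:\{0,1\}^L\to S$, with $L\le n^k$, such that:

- $\Gamma(\mathbf 0)=y$ and $\Gamma(\mathbf 1)=y^*$;
- each coordinate of $\Gamma$ is a polynomial of degree at most $k$;
- neighbors in $\{0,1\}^L$ have images that are equal or linked by a $k$-flip.

We call $S$ *$k$-flexible* if it satisfies both assumptions. This is a property of the output space alone.

**Proposition 4.1.** The following sets are $k$-flexible.

| Output space | Variables | $k$ |
|---|---|---|
| $\{0,1\}^n$ | bits | 1 |
| Multiclass labelings | item–label pairs | 2 |
| Permutations | matrix entries | 4 |
| Perfect three-dimensional matchings of $[m]^3$ | triples | 4 |
| Hamiltonian cycles of $K_m$, $m\ge5$ | edges | 8 |
| Independent sets of a graph of maximum degree $\Delta$ | vertices | $\Delta^2+1$ |

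**Theorem 4.1 (Learning from Multi-Coordinate Flips).** For all $k,t$ there is a constant $C$ such that the following holds for $n\ge2$. If $S$ is almost surely $k$-flexible and the relative width is at most $R$, then every $w\in\mathbb R^d$ satisfies
$$\mathrm{err}(w)\le n^Ce^{CR^2}\,\mathrm{viol}_k(w).$$
Consequently, program (1) has error at most $\epsilon$ with probability at least $1-\delta$ once
$$N\ge 2n^Ce^{CR^2}\cdot\frac{d\log4+\log(1/\delta)}{\epsilon}.$$

*Remark:* The learner needs to know $k$, but not the flips or the maps $\Gamma$. Each variable may interact with all the others. We have not optimized $C$, and our proof makes it large.

### 4.1 Proof Sketch

Let $\omega$ be the range of $q$ over $S$. By the isolation lemma, the error is at most $n[\omega]$. It remains to produce local violations with probability comparable to $\min\{1,[\omega]\}$. Three lemmas do this.

- Lemma B.2 finds, boundedly many flips away from any label $y$, an exposed flip between points $y',y''$ across which $q$ changes by at least $\omega/\mathrm{poly}(n)$.
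- Lemma B.3 shows that a point boundedly many flips away from the maximizer becomes a maximizer after a shift of $g$ of $\ell_1$-norm $O(R+\sqrt{\log n})$. A variable outside the flips is pushed only as hard as it interacts with them, so the cost depends on the width and not on the degree.
- Lemma B.4 shows that a shift of the same order puts $y'$ and $y''$ in a near tie, with one of them the global maximizer.

Such a shift changes the Gaussian density by a factor of at most $\mathrm{poly}(n)e^{O(R^2)}$. The new label is close to the old one, so only polynomially many old labels can lead to the same shifted point. Summing over labels gives the theorem. The details are in Appendix B.

## 5 Lower Bound on the Sample Complexity of Efficient Learning

**Theorem 5.1.** There are constants $c,C,R_0,\epsilon_0>0$ such that the following hold unless $\mathsf{NP}=\mathsf{RP}$. Both statements apply already to pairwise models of bounded degree with $S=\{0,1\}^n$.

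(a) No randomized polynomial-time algorithm, given $w^*$ and $x$, computes $y_{w^*}(x)$ with probability $3/4$ in every model of relative width at most $R_0$.

(b) Let $R(n)\ge C\sqrt{\log n}$ be polynomial-time computable. No learner that runs in time $\mathrm{poly}(n,d)$ and uses at most $e^{cR(n)^2}$ examples outputs, with probability $3/4$, weights of error at most $\epsilon_0$ in every model of relative width at most $R(n)$.

In particular, polynomial-time learning is impossible when $R(n)=\omega(\sqrt{\log n})$.

*Remark:* The obstruction is computational. Proposition 2.1 with $k=n$ shows that $O(d)$ examples give error $\epsilon_0$ for every $R$, in exponential time.

### 5.1 Construction of the Hard Inputs

Enforcing a circuit gate by gate would not survive smoothing. Breaking one gate has bounded cost, while the noise collected from many variables is unbounded. We need a penalty that grows linearly with the distance from the label.

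We use the PCP theorem in the following form [ALMSS98, Fei98]. For some $\gamma\in(0,1)$, circuit satisfiability reduces in polynomial time to 3-CNF formulas in which each variable occurs at most five times. Satisfiable circuits give satisfiable formulas. Unsatisfiable circuits give formulas in which every assignment violates at least a $\gamma$ fraction of the clauses.

Let $\psi$ be such a formula with $m$ clauses. Introduce a variable $y_p$ for each occurrence $p$ of a literal, and let $s_j$ be the sum of the three variables of clause $j$. Two occurrences *conflict* if they lie in the same clause or are opposite literals.

Let $X$ be an explicit expander multigraph on $[m]$, of degree at most a constant $\Delta_1$, in which at least $\min\{|U|,m-|U|\}$ edges leave every set $U$ (see [Din07]). Define
$$\Pi_\psi(y)=\frac2\gamma\sum_{jj'\in X}(s_j-s_{j'})^2+\Big(\frac{10\Delta_1}{\gamma}+2\Big)\sum_{\{p,p'\}\text{ conflicting}}y_py_{p'} .$$
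This is a nonnegative quadratic polynomial of bounded width, in which each variable interacts with boundedly many others.

**Lemma 5.1.** If $\psi$ is satisfiable, some $y$ has $|y|=m$ and $\Pi_\psi(y)=0$. Otherwise $\Pi_\psi(y)\ge2|y|$ for all $y$.

In Appendix C we build models from these penalties in which nearly every label is $\mathbf 0$, yet any weight vector that predicts $\mathbf 0$ encodes the solution of a hard search problem.

## Conclusion and Future Work

On smoothed inputs with flexible output spaces, comparing each label with its near neighbors learns a structured predictor in polynomial time up to relative width $O(\sqrt{\log n})$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm that outputs weights goes further in general.

Several cases lie outside our results. (i) Can the learner tolerate a constant rate of incorrect labels? (ii) Does a comparison inequality hold under cardinality or parity constraints, whose natural two-coordinate flips are not exposed? (iii) Can the perturbations of different output variables be correlated?

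## A Omitted Proofs of Section 3

*Proof of Theorem 3.1.* We work in the setting of Section 2.4. Let $\partial_iq(y)$ be the change in $q$ when $y_i$ goes from $0$ to $1$, and define $\partial_if$ likewise. Both depend only on the coordinates in $U_i\setminus\{i\}$, and $|\partial_if|\le R$. Put
$$\eta_i=\max_y\,[\partial_iq(y)],\qquad\eta=\sum_i\eta_i,\qquad\rho=\varphi(R+1).$$

*Violations are frequent.* Let the pattern $a$ on $U_i\setminus\{i\}$ attain $\eta_i$. Let $\mathcal B_i$ be the event that
$$(2a_j-1)g_j>R\ \text{ for all }j\in U_i\setminus\{i\},\qquad g_i+\partial_if(a)\in\Lambda(\partial_iq(a)).$$
The first condition forces the label to agree with $a$. By Proposition 2.2, applied to the label and its flip at $i$, the second condition then gives a violation.

Each condition on a $g_j$ has probability at least $\rho$. The condition on $g_i$ specifies an interval of length $\min\{1,\eta_i\}$ inside $[-R-1,R+1]$. Hence $\Pr(\mathcal B_i)\ge\rho^\Delta\min\{1,\eta_i\}$.

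Each $U_i$ meets at most $\Delta^2$ of the sets $U_{i'}$, itself included. Greedy coloring therefore splits $[n]$ into $\Delta^2$ classes, within each of which the sets $U_i$ are disjoint and the events $\mathcal B_i$ are independent. In some class, the numbers $\min\{1,\eta_i\}$ sum to at least $\Delta^{-2}\min\{1,\eta\}$. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
$$\mathrm{viol}_1^\circ\ge\tfrac12\rho^\Delta\Delta^{-2}\min\{1,\eta\}.\tag{2}$$

*Errors are rare.* We claim that $\mathrm{err}^\circ\le\frac32\min\{1,\eta\}$. We may assume $\eta<1$, so that $\alpha>0$. Let $C_y$ be the set of $g$ for which $y$ is the unique maximizer of $F_g$, and let $h^y_i=\eta_i(2y_i-1)$. For $g'\in C_y+h^y$ and $z\ne y$,
$$F_{g'}(y)-F_{g'}(z)>\sum_{i:z_i\ne y_i}\eta_i\ge\frac{|q(y)-q(z)|}{\alpha}.$$
Thus $C_y+h^y\subseteq C_y$, and $w$ predicts correctly on this set. These sets are disjoint. A change of variables, Jensen's inequality and $\mathbb E|g_i|\le1$ give
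$$1-\mathrm{err}^\circ\ge\sum_y\nu(C_y+h^y)\ge\mathbb E\exp\Big(-\sum_i\eta_i|g_i|-\frac12\sum_i\eta_i^2\Big)\ge e^{-\eta-\eta^2/2}\ge1-\tfrac32\eta .$$
This proves the claim. Together with (2) it gives the comparison inequality, and Proposition 2.1 gives the sample bound. ∎

## B Omitted Proofs of Section 4

We again work in the setting of Section 2.4. Assume $|S|\ge2$, since otherwise there are no errors. The constants $C_1,C_2,\dots$ depend only on $k$ and $t$. Put
$$\omega=\max_Sq-\min_Sq,\qquad D=k(k+t),\qquad B=\sqrt{2\log(4n)},\qquad W=R+B.$$
The box $Q=[-B,B]^n$ has $\nu(Q)\ge1/2$. For $g\in Q$, the polynomial $F_g$ has width at most $W$, so a $k$-flip changes its value by at most $kW$.

For $u\in\mathbb R^n_{\ge0}$, call $y\in S$ *$u$-optimal at $g$* if
$$F_g(z)-F_g(y)\le\sum_{j:z_j\ne y_j}u_j\qquad\text{for all }z\in S.$$
A maximizer is $0$-optimal, and increasing $u$ preserves the property.

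**Lemma B.1 (Isolation).** $\mathrm{err}^\circ\le\min\{1,n[\omega]\}$.

**Lemma B.2 (A Nearby Informative Flip).** From every $y\in S$, a sequence of at most $D$ $k$-flips leads to a point $y'$ that an exposed $k$-flip links to a point $y''$ with $|q(y')-q(y'')|\ge n^{-C_1}\omega$.

**Lemma B.3 (Transport of Optimality).** Let a $k$-flip link $y$ to $y'$. For every $u\ge0$ there is a $u'\ge0$ with
$$\|u'\|_1\le(k+1)\|u\|_1+k(k+t)W$$
such that, for every $g\in Q$ at which $y$ is $u$-optimal, $y'$ is $u'$-optimal.

**Lemma B.4 (Planting a Tie).** Let an exposed $k$-flip link $y'$ to $y''$, let $y'_i\ne y''_i$, and let $u\ge0$. Put $M=\|u\|_1+kW+2$. There is an $h\in\mathbb R^n$ with the following property. Suppose that

- both points are $u$-optimal at some $g\in Q$;
- $g'$ agrees with $g+h$ outside coordinate $i$;
- $|F_{g'}(y')-F_{g'}(y'')|\le1$.

Then every maximizer of $F_{g'}$ lies in $\{y',y''\}$, and $\|g'-g\|_1\le(k+2)M$.

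The vectors $u'$ and $h$ do not depend on $g$. This is what allows the change of variables below.

### B.1 Proof of Theorem 4.1

For $y\in S$, let $C_y$ now be the set of $g\in Q$ at which $y$ is the unique maximizer. These sets are convex, and $\sum_y\nu(C_y)\ge1/2$.

Fix $y$ with $C_y\neq\varnothing$. Take $y',y''$ from Lemma B.2, put $\kappa=q(y')-q(y'')$, and choose $i$ with $y'_i\ne y''_i$. Starting from $u=0$, apply Lemma B.3 at most $D+1$ times, along the path from $y$ through $y'$ to $y''$. Adding the vectors obtained for $y'$ and $y''$ gives a single $u$ with $\|u\|_1\le C_2W$ such that both points are $u$-optimal at every $g\in C_y$. Take $h$ from Lemma B.4. Its bound $(k+2)M$ is at most $H:=C_3W$.

Let $P_y$ be the projection of $C_y$ onto the coordinates other than $i$, so that $\nu(P_y)\ge\nu(C_y)$. Define
$$V_y=\big\{g':\ g'_{-i}-h_{-i}\in P_y,\quad F_{g'}(y')-F_{g'}(y'')\in\Lambda(\kappa)\big\}.$$
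By Lemma B.4, at every $g'\in V_y$ the label is $y'$ or $y''$. By Proposition 2.2, $w$ has a local violation there.

We next bound $\nu(V_y)$ from below. The gap $F_{g'}(y')-F_{g'}(y'')$ is affine in $g'_i$ with slope $\pm1$. Thus, for each $g'_{-i}\in P_y+h_{-i}$, the admissible values of $g'_i$ form an interval of length $\min\{1,[\kappa]\}$. By Lemma B.4, this interval lies in $[-B-H,B+H]$.

Also $P_y\subseteq[-B,B]^{n-1}$ and $\|h_{-i}\|_1\le H$. Translating a point of $P_y$ by $h_{-i}$ therefore multiplies its Gaussian density by at least $e^{-BH-H^2/2}$. By Fubini's theorem,
$$\nu(V_y)\ge\min\{1,[\kappa]\}\cdot\varphi(B+H)\,e^{-BH-H^2/2}\cdot\nu(C_y).$$
Lemmas B.1 and B.2 give $\min\{1,[\kappa]\}\ge n^{-C_1-1}\,\mathrm{err}^\circ$. Since $(B+H)^2\le C_4(R^2+\log n)$, we obtain
$$\nu(V_y)\ge n^{-C_5}e^{-C_5R^2}\cdot\mathrm{err}^\circ\cdot\nu(C_y).$$

Finally, if $g'\in V_y$, then $y$ is within distance $k(D+1)$ of the unique label at $g'$. Each $g'$ therefore lies in at most $(n+1)^{k(D+1)}$ of the sets $V_y$. Hence
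$$\mathrm{viol}_k^\circ\ge(n+1)^{-k(D+1)}\sum_y\nu(V_y)\ge n^{-C}e^{-CR^2}\,\mathrm{err}^\circ .$$
Taking expectations over $\bar x$ and $\zeta$ proves the comparison inequality. Proposition 2.1 gives the sample bound. ∎

### B.2 Proof of Lemma B.1

Assume $\alpha>0$, since otherwise the claim is trivial. An error at the label $y$ yields some $z\in S\setminus\{y\}$ with $F_g(y)-F_g(z)\le[\omega]$. For a coordinate $i$ on which $y$ and $z$ differ, the quantity
$$G_i=\max_{v\in S:\,v_i=1}F_g(v)-\max_{v\in S:\,v_i=0}F_g(v)$$
then satisfies $|G_i|\le[\omega]$. Now $G_i$ equals $g_i$ plus a function of $g_{-i}$, so this event has probability at most $2[\omega]/\sqrt{2\pi}\le[\omega]$. Sum over the coordinates that are nonconstant on $S$. ∎

### B.3 Proof of Lemma B.2

Suppose first that $\omega>0$. Apply Assumption 4.1 to a minimizer and a maximizer of $q$. Some exposed flip $(J,a,b)$ on the resulting path changes $q$ by at least $\omega/n^k$. Let $y^*$ be its endpoint with $y^*_J=a$, and define
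$$P(z)=\mathbf 1\{z_J=a\}\,\big(q(a,z_{-J})-q(b,z_{-J})\big).$$
This polynomial has degree at most $k+t$, and $|P(y^*)|\ge\omega/n^k$.

Take $\Gamma$ from Assumption 4.2 for the pair $y,y^*$. The multilinear representation of $P\circ\Gamma$ has degree at most $D$, so it has at most $(L+1)^D$ monomials. By Möbius inversion, each coefficient is a signed sum of at most $2^D$ values of $P\circ\Gamma$ at points of weight at most $D$. Therefore
$$|P(y^*)|=|P(\Gamma(\mathbf 1))|\le(2L+2)^D\max_{|s|\le D}|P(\Gamma(s))|.$$
Let $y'=\Gamma(s)$ attain this maximum. It is reached from $y$ by at most $D$ flips. Since $P(y')\ne0$, we have $y'_J=a$. The point $y''=(b,y'_{-J})$ is as required.

If $\omega=0$, take any exposed flip that links two points of $S$, and repeat the argument with $P(z)=\mathbf 1\{z_J=a\}$. ∎

### B.4 Proof of Lemma B.3

Let the flip be $(J,a,b)$, with $y_J=a$ and $y'_J=b$, and write $f(z)=\sum_Ac_Az^A$. For $j\notin J$, put
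$$v_j=\sum_{A\ni j,\ A\cap J\ne\varnothing}|c_A|.$$
Then $\sum_jv_j\le tkR$. Set $u'_j=u_j+v_j$ for $j\notin J$, and $u'_j=\|u\|_1+kW$ for $j\in J$. The norm bound follows. Now let $z\in S$.

*Case $z_J=b$.* The point $\tilde z=(a,z_{-J})$ lies in $S$. Define
$$G(z_{-J})=F_g(b,z_{-J})-F_g(a,z_{-J}).$$
Changing a coordinate $j\notin J$ changes $G$ by at most $v_j$, because only monomials that contain $j$ and meet $J$ contribute. Hence
$$F_g(z)-F_g(y')=\big(F_g(\tilde z)-F_g(y)\big)+\big(G(z_{-J})-G(y_{-J})\big)\le\sum_{j\notin J:\,z_j\ne y'_j}(u_j+v_j).$$

*Case $z_J\ne b$.* Here
$$F_g(z)-F_g(y')\le F_g(z)-F_g(y)+kW\le\sum_{j\notin J:\,z_j\ne y'_j}u_j+\|u\|_1+kW.$$
The last two terms together equal $u'_j$ for a coordinate $j\in J$ on which $z$ and $y'$ differ. ∎

### B.5 Proof of Lemma B.4

Let the flip be $(J,a,b)$, with $y'_J=a$, and let $\ell$ expose it. Define
$$h_J=M\ell,\qquad h_j=(u_j+1/n)(2y'_j-1)\quad\text{for }j\notin J.$$
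Then $\|h\|_1\le(k+1)M$ and $\langle h,y'-y''\rangle=0$.

Write $g'=g+h+\tau\mathbf e_i$. The gap between $y'$ and $y''$ has absolute value at most $kW$ at $g$ and at most $1$ at $g'$. The two gaps differ by $\pm\tau$, so $|\tau|\le kW+1$. This proves the bound on $\|g'-g\|_1$.

Let $z\in S\setminus\{y',y''\}$. If $z_J=a$, then $u$-optimality of $y'$ gives
$$F_{g'}(z)-F_{g'}(y')\le\sum_{j:z_j\ne y'_j}\big(u_j-(u_j+1/n)\big)<0.$$
If $z_J=b$, the same computation applies with $y''$. Otherwise, exposure gives
$$F_{g'}(z)-F_{g'}(y')\le\sum_{j\in J}u_j-M+|\tau|\le-1.$$
In every case $z$ is not a maximizer. ∎

### B.6 Proof of Proposition 4.1

*Cube and multiclass labelings.* Changing one bit of the cube is an exposed flip with $\ell=0$. Relabeling one item is an exposed flip on two indicators with $\ell=(1,1)$. These flips connect the space in at most $n$ steps. For $\Gamma$, use one bit per item to choose between its values in $y$ and $y^*$.

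*Permutations.* Exchanging two rows replaces one diagonal of a $2\times2$ submatrix by the other. This is a 4-flip, since it preserves row and column sums. Every other feasible pattern on the submatrix has at most one nonzero entry, so $\ell=\mathbf 1$ exposes it. Any two $m\times m$ permutation matrices are joined by fewer than $m$ exchanges.

Every permutation is a product of two involutions, so $y^*=P_1P_2\,y$, where each $P_r$ is a product of disjoint transpositions. Assign a bit to each transposition, and let $P_r(s)$ be the product of those selected by $s$. The matrix $P_r(s)$ is affine in $s$. Toggling one bit multiplies $P(s)=P_1(s)P_2(s)$ on the left by a transposition. Thus $\Gamma(s)=P(s)y$ has degree two and the required properties.

*Three-dimensional matchings.* Write $y_{uvw}=\pi_{uv}\pi'_{uw}$ for two permutation matrices $\pi,\pi'$. An exchange in either matrix replaces two triples by two others, and such exchanges connect $S$ in at most $2m$ steps. Each old triple intersects each new one, so $\ell=\mathbf 1$ exposes this 4-flip. Interpolating both matrices as above gives degree four.

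*Hamiltonian cycles.* Replacing a subpath $v_1v_2v_3v_4$ by $v_1v_3v_2v_4$ is a flip on the five edges involved. Let $\ell$ give weight 2 to $v_2v_3$ and weight 1 to the other four edges. Both patterns have value 4.

A tour that contains $v_2v_3$ has just one more edge at each of $v_2$ and $v_3$, and contains no triangle. It therefore reaches value 4 only with these two patterns. A tour that avoids $v_2v_3$ has value at most 3, since the other four edges form a 4-cycle. The flip is thus exposed. At most $m^2$ such adjacent transpositions join any two tours.

For interpolation, let $P(s)$ as above run from the identity to a relabeling of the cities that takes $y$ to $y^*$. On adjacency matrices, put $\Gamma(s)=P(s)\,y\,P(s)^\top$, which has degree four. Toggling a bit exchanges two cities. Let $J$ consist of the at most eight edges incident to these cities in either tour. Every tour with one of the two patterns on $J$ has exactly the prescribed edges at both cities. Exchanging the cities in it produces the other pattern and changes nothing else. So the two images are equal or linked by an 8-flip.

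*Independent sets.* Adding or removing a vertex whose neighbors are all absent is a flip on its closed neighborhood. It is exposed by placing weight $-1$ on the neighbors. Deleting $y\setminus y^*$ and then adding $y^*\setminus y$ gives connectivity.

For interpolation, use a bit $s_v$ for each vertex in the symmetric difference. Put
$$\Gamma_v=1-s_v\ \text{ for }v\in y\setminus y^*,\qquad\Gamma_v=s_v\prod_{v'\in y,\ v'\sim v}s_{v'}\ \text{ for }v\in y^*\setminus y,$$
and keep the other coordinates fixed. This is always an independent set, and the degree is at most $\Delta+1$. Toggling $s_v$ affects only $v$ and its neighbors. Any change is therefore a flip on the ball of radius two around $v$, which has at most $\Delta^2+1$ vertices. ∎

## C Omitted Proofs of Section 5

We use two further results. First, there is a constant $\rho_0>0$ and a binary code $\mathrm{Enc}$ of polynomial length that can be encoded, and decoded from a $\rho_0$ fraction of errors, in polynomial time [Jus72]. Second, if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with constant probability, then $\mathsf{NP}=\mathsf{RP}$ [VV86].

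### C.1 Proof of Lemma 5.1

If $\psi$ is satisfiable, select one true literal in each clause. There are no conflicts and every $s_j$ equals 1, so the penalty vanishes.

Suppose $\psi$ is unsatisfiable, and consider first a $y$ without conflicts. The clauses in $U=\{j:s_j=1\}$ can be satisfied simultaneously, so $|y|=|U|\le(1-\gamma)m$. At least $\min\{|U|,\gamma m\}\ge\gamma|y|$ edges of $X$ leave $U$. Hence $\Pi_\psi(y)\ge2|y|$.

If $y$ has a conflict, switch off one of the two variables in it. Since every $s_j$ lies in $\{0,1,2,3\}$, the first term of $\Pi_\psi$ grows by at most $10\Delta_1/\gamma$. The penalty therefore drops by at least 2, and induction on $|y|$ completes the proof. ∎

### C.2 Proof of Theorem 5.1

We may pad a penalty with extra variables, each contributing $2y_p$, without affecting Lemma 5.1. Let the constant $\lambda_0$ bound the widths of the polynomials $\pm|y|-\Pi_\psi(y)$.

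*(a)* Take $d=1$, $w^*=1$, $\sigma=1/10$, and the unpadded base score $|y|-\Pi_\psi(y)$, so that $n=3m$. The relative width is at most $R_0=10\lambda_0$. With probability $1-O(1/n)$, the standardized noise satisfies $\|g\|_1\le n$, and then it changes every score by at most $0.3m$.

By Lemma 5.1, the maximum score is then at least $0.7m$ if $\psi$ is satisfiable, and at most $0.3m$ otherwise. Evaluating the maximizer decides satisfiability. This gives $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$ by self-reduction.

*(b)* Let $\chi$ be a formula with a unique satisfying assignment $z^*$, and regard codewords as elements of $\{\pm1\}^{d-1}$. For $j\in[d-1]$ and $\beta\in\{\pm1\}$, apply the PCP reduction to the circuit
$$\chi(z)\wedge\big(\mathrm{Enc}(z)_j=\beta\big),$$
and call the result $\psi_{j,\beta}$. Pad all the penalties to a common number $n\ge d$ of variables.

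A base input chooses $(j,\beta)$ uniformly. Its features are defined, for $w=(w_0,\dots,w_{d-1})$, by
$$\langle w,\Phi(\bar x,y)\rangle=-w_0\,\Pi_{\psi_{j,\beta}}(y)-\beta w_j\,|y| .$$
Set $w^*=(1,\mathrm{Enc}(z^*))$ and $\Sigma=(\sigma^2/d)I$, where $\sigma=\lambda_0/R$. This model has relative width at most $R$, and its inputs can be sampled without knowing $z^*$.

*The labels can be simulated.* If $\beta=w_j^*$, the base score under $w^*$ is at most $-|y|$, since the penalty is nonnegative. If $\beta=-w_j^*$, then $\psi_{j,\beta}$ is unsatisfiable, and Lemma 5.1 gives the same bound. The label is therefore $\mathbf 0$ unless some $\langle w^*,\xi_i\rangle\ge1$. That event has probability at most $ne^{-R^2/(2\lambda_0^2)}$.

Take $c=1/(8\lambda_0^2)$ and $C=4\lambda_0$. Among $e^{cR^2}$ examples, all labels are $\mathbf 0$ except with probability at most
$$n\,e^{-3R^2/(8\lambda_0^2)}\le n^{-5}.$$
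Run the supposed learner on simulated inputs, all labeled $\mathbf 0$. With probability $3/4-o(1)$, it returns a vector $\widehat w$ with $\mathrm{err}(\widehat w)\le\epsilon_0$.

*Accurate weights reveal $z^*$.* Suppose $w_j^*\widehat w_j\le0$, and consider inputs of type $(j,w^*_j)$. Their formula is satisfiable, so some $y\ne\mathbf 0$ has zero penalty. Under $\widehat w$, the base score of this $y$ is nonnegative and its noise is symmetric. It therefore ties or beats $\mathbf 0$ with probability at least $1/2$. So $\widehat w$ errs on this type with probability at least $1/2-o(1)\ge1/3$.

Each type has probability $1/(2(d-1))$. Hence the fraction of indices with $w_j^*\widehat w_j\le0$ is at most $6\epsilon_0$. With $\epsilon_0=\rho_0/6$, decoding the signs of $\widehat w_1,\dots,\widehat w_{d-1}$ recovers $z^*$, and $\mathsf{NP}=\mathsf{RP}$ follows.

For the final assertion, note that $d\le n$ in this construction. If $R=\omega(\sqrt{\log n})$, any polynomial-time learner uses fewer than $e^{cR^2}$ examples for large $n$. ∎
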